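\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\x}{\mathsf{x}}
\newcommand{\y}{\mathsf{y}}
\newcommand{\z}{\mathsf{z}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Detection of Cooperative Interactions in Logistic Regression Models over Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finding the pairs of variables that act jointly on a binary outcome is a basic task in computational biology. This paper studies logistic regression with pairwise interactions among $d$ uniform binary covariates, where the interaction graph must be recovered exactly from i.i.d. samples. Xu, Qian, Liu, and Cui gave a guarantee for acyclic graphs. They left open both the case of graphs with cycles and the analysis of $L_1$-regularized logistic regression.

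It is shown that $L_1$-regularized logistic regression, followed by thresholding, recovers every graph. If the graph has $k$ edges and degeneracy $\kappa$, and the nonzero coefficients have magnitudes in $[\lambda,\mu]$, then $\mathrm{poly}(k,1/\lambda)\,\ee^{O(\mu\sqrt\kappa)}\log d$ samples suffice. No method can improve the order $\mu\sqrt\kappa$ of the exponent. For fixed $\lambda$ and $\mu$, polynomially many samples therefore suffice exactly when $\kappa=O(\log^2d)$, and the class of all graphs has sample complexity $\ee^{\Theta(\sqrt d)}$. For acyclic graphs and bounded $\mu$, the optimal sample size is shown to be of order $(1+\lambda\sqrt k)(1+\mu\sqrt k)\lambda^{-2}\log d$, and it is attained in polynomial time. Both algorithms extend to models with individual effects.
\end{abstract}

\section{Introduction}
Let $\x_1,\ldots,\x_d$, $d\ge2$, be independent covariates, each uniform on $\{+1,-1\}$. Write $V:=\{1,\ldots,d\}$, let $E$ be the set of unordered pairs of distinct vertices, and put $\z_e:=\x_i\x_j$ for $e=\{i,j\}\in E$. A binary outcome $\y$ is generated according to
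\begin{align}
\Pr(\y=\pm1\,|\,\x_V=x_V)=\sigma\big(\pm f(x_V)\big),\qquad f(x_V):=\sum_{\{i,j\}\in E}\beta_{\{i,j\}}x_ix_j,\label{eq:model}
\end{align}
where $\sigma(u):=1/(1+\ee^{-u})$. We call $f$ the \emph{logit}. The \emph{interaction graph} is $G=(V,I)$ with $I:=\{e\in E:\beta_e\ne0\}$, and we assume throughout that $0<\lambda\le|\beta_e|\le\mu$ for $e\in I$. The task is to find $G$ from $n$ independent and identically distributed (i.i.d.) samples of $(\x_V,\y)$.

Xu, Qian, Liu, and Cui \cite{xu} proposed this problem as a model for the joint action of biomarkers on a phenotype. Their main theorem states that if $G$ is \emph{acyclic}, then a maximum-weight spanning tree algorithm finds $G$ with probability at least $1-\epsilon$ once
\begin{align}
n\ge\frac{64\pi d}{[\sigma(\lambda+3\mu)-\sigma(-\lambda+3\mu)]^2}\log\frac{d^2}{\epsilon}.\label{eq:old}
\end{align}
They posed two further problems: to handle graphs with cycles, and to explain the good empirical performance of $L_1$-regularized logistic regression. Acyclicity is a strong restriction. Once individual effects are included, it excludes even two covariates that act both separately and together.

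One may treat \eqref{eq:model} as sparse logistic regression on the features $\z_e$. The general theory \cite{bach,neg,rav} then requires a lower bound on the Fisher information. The arguments developed for Ising models recover the parameters at a cost exponential in the largest value of the logit \cite{km,wu}, or in its typical value \cite{gm,ck}. With $k$ edges these values can be of order $\mu k$ and $\mu\sqrt k$, so the resulting bounds are superpolynomial even for a single long cycle. Polynomial and sharp dependence on the signal strength is known for Gaussian features \cite{hm,mm,cm}. Chardon, Lerasle, and Mourtada \cite{clm} also treat features that satisfy a margin condition, including independent signs when the parameter is well spread. These results do not settle our problem, because the product of the $\z_e$'s around any cycle equals one. We shall see that this dependence can change the sample complexity from polynomial to superpolynomial.

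In this paper we remove the acyclicity assumption and identify the graph parameter that takes its place. A graph is \emph{$\kappa$-degenerate} if each of its nonempty subgraphs has a vertex of degree at most $\kappa$. The acyclic graphs are exactly the $1$-degenerate ones. Planar graphs are $5$-degenerate, graphs of maximum degree $\Delta$ are $\Delta$-degenerate, and every graph with $k$ edges is $\lfloor\sqrt{2k}\rfloor$-degenerate. We show that $L_1$-regularized logistic regression detects any $\kappa$-degenerate graph with at most $k$ edges from
\begin{align*}
O\Big(k^7(k+\lambda^{-2})\,\ee^{O(\mu\sqrt\kappa)}\log\frac d\epsilon\Big)
\end{align*}
samples, and that an exponent of order $\mu\sqrt\kappa$ is necessary. For acyclic graphs we give a second algorithm which, up to an absolute constant, replaces the factor $d$ in \eqref{eq:old} by
\begin{align*}
\big(1+\min\{\lambda,1\}\sqrt k\big)\big(1+\min\{\mu,1\}\sqrt k\big)\le4k.
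\end{align*}
We prove that this is optimal whenever $\mu$ is bounded. For example, for trees with $\lambda=d^{-1/2}$ the order $d^2\log d$ in \eqref{eq:old} becomes $d^{3/2}\log d$ if $\mu=1$, and $d\log d$ if $\mu=\lambda$.

The main ingredient is a \emph{lower} bound on the probability that a quadratic form in random signs is close to zero. For linear forms such bounds are called reverse Littlewood--Offord inequalities \cite{beck,he}, and one of them underlies \eqref{eq:old}. For the quadratic polynomials that count edges in Ramsey graphs, lower bounds on point probabilities were proved in \cite{kwan}. Our bound allows an arbitrary graph and arbitrary bounded coefficients.

Section~\ref{sec:Id} contains the population-level estimates. Section~\ref{sec:Det} turns them into the two algorithms and their guarantees, and Section~\ref{sec:Ext} adds individual effects. The lower bounds are proved in Section~\ref{sec:Low}, and Section~\ref{sec:Con} lists what remains open.

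\emph{Notation}. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Those with subscripts are fixed. We put $\bar\lambda:=\min\{\lambda,1\}$, $\bar\mu:=\min\{\mu,1\}$, $u_+:=\max\{u,0\}$, and $\sgn(0):=1$. Vector norms are written $|\cdot|_p$, and $\|g\|_p:=(\Ex|g|^p)^{1/p}$. For integers $k,\kappa\ge1$, $\cM(k,\kappa)$ is the set of $\beta$ whose graph is $\kappa$-degenerate with at most $k$ edges, and whose nonzero entries have magnitudes in $[\lambda,\mu]$.

\section{Identification of Cooperative Interactions at the Population Level}\label{sec:Id}
A sample says little about small changes in $\beta$ unless its logit is close to zero. Our first proposition shows that such samples are not too rare. It also shows that they come in small subcubes, which will allow us to isolate single coefficients.

\begin{prop}[Small logits]\label{prop:small}
There is an absolute constant $C_0$ with the following property. Let $\beta\in\cM(k,\kappa)$. For $S\subseteq V$, let $A_S$ be the event that $|f(x'_V)|\le C_0\mu\sqrt\kappa$ for every sign vector $x'_V$ that agrees with $\x_V$ outside $S$. Then there is a set $H$ of non-isolated vertices such that, for each $S\subseteq V\setminus H$ with $|S|\le2$,
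\begin{align}
\Pr(A_S\,|\,\x_H)\ge ck^{-3/5}\label{eq:small}
\end{align}
holds with probability at least $399/400$ over $\x_H$. In particular, $\Pr(|f|\le C_0\mu\sqrt\kappa)\ge ck^{-3/5}$.
\end{prop}
\begin{proof}
See Appendix~\ref{pf:small}.
\end{proof}

The radius $\mu\sqrt\kappa$ has the right order. Let $r\ge1$ be an integer, and give the coefficient $\mu$ to every edge of a clique on $m=r^2+2r$ vertices. The sum $\Sigma$ of the $m$ covariates has the parity of $r$, so $|\Sigma|\le r$ or $|\Sigma|\ge r+2$. Hence the logit $f_0$ of this $(m-1)$-degenerate graph satisfies
\begin{align}
|f_0(x_V)|=\frac\mu2\,|\Sigma^2-m|\ge\mu r\quad\text{for every }x_V.\label{eq:clique}
\end{align}

Proposition~\ref{prop:small} leads to a lower bound on the Fisher information in every direction.

\begin{prop}[Fisher information]\label{prop:fisher}
There is an absolute constant $c_0>0$ such that, for every $\beta\in\cM(k,\kappa)$ and every polynomial $g$ of degree at most two in $\x_V$,
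\begin{align}
\Ex[\sigma'(f)g^2]\ge\Lambda\,\Ex g^2,\qquad\Lambda:=c_0k^{-3}\ee^{-C_0\mu\sqrt\kappa}.\label{eq:fisher}
\end{align}
\end{prop}
\begin{proof}
See Appendix~\ref{pf:fisher}.
\end{proof}

For acyclic graphs more precise information is available. The variables $\z_e$, $e\in I$, are then independent uniform signs, because every nonempty set of edges has a vertex of degree one. Define
\begin{align*}
w_e:=|\Ex[\y\z_e]|,\qquad e\in E.
\end{align*}
In the acyclic case $\Ex\y=\Ex[\y\x_i]=0$, so $w_e$ is the \emph{influence} introduced in \cite{xu}. Part 1) of the next proposition is from \cite{xu}. Part 2) is a multiplicative form of the local dominance property found there, and part 3) refines the lower bound on direct influences.

\begin{prop}[Influences]\label{prop:inf}
Let $\beta\in\cM(k,1)$ and $\{i,j\}\in E$.
\begin{enumerate}
\item If $i$ and $j$ lie in different components of $G$, then $w_{\{i,j\}}=0$.
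\item If $i$ and $j$ are joined in $G$ by a path $P$ with at least two edges, then $w_{\{i,j\}}\le\tanh(\mu)\,w_e$ for all $e\in P$.
\item For an absolute constant $c_1\in(0,1]$, every $e\in I$ satisfies $w_e\ge\gamma$, where
\begin{align}
\gamma:=\frac{c_1\alpha}{1+\bar\mu\sqrt k},\qquad\alpha:=\bar\lambda\ee^{\lambda-\mu}.\label{eq:gamma}
\end{align}
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{pf:inf}.
\end{proof}

The last proposition says that the edges of large influence already predict the outcome well. Subtracting such a prediction will reduce the noise in the search for the remaining edges.

\begin{prop}[Prediction from a partial graph]\label{prop:pred}
Let $\beta\in\cM(k,1)$ and $F\subsetneq I$, and suppose that $w_e\le\tau$ for all $e\in I\setminus F$. Then some $\theta\in[-\mu,\mu]^F$ satisfies
\begin{align}
\Ex(1-\y\,\theta\cdot\z_F)_+\le C_1Q\tau,\qquad Q:=\sqrt k+1/\alpha,\label{eq:pred}
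\end{align}
where $C_1\ge1$ is an absolute constant.
\end{prop}
\begin{proof}
See Appendix~\ref{pf:pred}.
\end{proof}

\section{Detection of Cooperative Interactions from Finitely Many Samples}\label{sec:Det}
We begin with arbitrary graphs. Given samples $(\x_V[t],\y[t])$, $t=1,\ldots,n$, define the empirical logistic loss
\begin{align*}
\cL(\theta):=\frac1n\sum_{t=1}^n\log\big(1+\ee^{-\y[t]\,\theta\cdot\z_E[t]}\big),\qquad\theta\in\mathbb R^E.
\end{align*}

\begin{center}
\begin{tabular}{p{0.9\linewidth}}
\hline\hline
\textbf{Algorithm 1}\\
\hline
\textbf{Input:} $n$ samples and $(k,\kappa,\lambda,\mu)$.\\
1\quad Set $r:=\min\{\lambda/3,\,1/(4\sqrt k)\}$ and $\nu:=\Lambda r/(20\sqrt k)$, with $\Lambda$ as in \eqref{eq:fisher}.\\
2\quad Find a minimizer $\hat\beta$ of the convex function $\cL(\theta)+\nu|\theta|_1$.\\
3\quad Return the graph with edge set $\{e\in E:|\hat\beta_e|>\lambda/2\}$.\\
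\hline\hline
\end{tabular}
\end{center}

\begin{thm}[Arbitrary graphs]\label{thm:gen}
Let $\beta\in\cM(k,\kappa)$ and $0<\epsilon<1$. If
\begin{align}
n\ge Ck^7(k+\lambda^{-2})\,\ee^{2C_0\mu\sqrt\kappa}\log\frac d\epsilon,\label{eq:ngen}
\end{align}
then Algorithm~1 returns $G$ with probability at least $1-\epsilon$.
\end{thm}

\begin{proof}
Given Proposition~\ref{prop:fisher}, we can follow the usual localization argument \cite{bach,neg}. Each coordinate of $\nabla\cL(\beta)$ is an average of i.i.d. centered variables in $[-1,1]$. Each entry of $\nabla^2\cL(\beta)$ is an average of i.i.d. copies of $\sigma'(f)\z_e\z_{e'}$. By Hoeffding's inequality, with probability at least $1-d^4\ee^{-n\nu^2/8}$ we have $|\nabla\cL(\beta)|_\infty\le\nu/2$ and every entry of $\nabla^2\cL(\beta)$ is within $\nu$ of its mean. Under \eqref{eq:ngen} this probability is at least $1-\epsilon$. We work on this event.

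Suppose that $|\hat\beta-\beta|_2\ge r$, and let $u$ be the positive multiple of $\hat\beta-\beta$ with $|u|_2=r$. By convexity, the objective at $\beta+u$ is no larger than at $\beta$. Hence $B:=\cL(\beta+u)-\cL(\beta)-\nabla\cL(\beta)\cdot u$ satisfies
\begin{align}
0\le B\le\frac{3\nu}2|u_I|_1-\frac\nu2|u_{E\setminus I}|_1\le\frac32\nu\sqrt k\,r=\frac3{40}\Lambda r^2.\label{eq:basic}
\end{align}
In particular $|u|_1\le4|u_I|_1\le4\sqrt k\,r\le1$, so no logit moves by more than one along the segment from $\beta$ to $\beta+u$. The function $\log\sigma'$ is $1$-Lipschitz. Taylor's formula and Proposition~\ref{prop:fisher}, applied to $g=u\cdot\z_E$ with $\Ex g^2=r^2$, now give
\begin{align*}
B\ge\frac1{2\ee}u^\top\nabla^2\cL(\beta)u\ge\frac{(\Lambda-16k\nu)r^2}{2\ee}\ge\frac{2}{5\ee}\Lambda r^2,
\end{align*}
where we used $16k\nu\le\Lambda/5$. This contradicts \eqref{eq:basic}. Thus $|\hat\beta-\beta|_\infty<\lambda/3$, and Step~3 returns $G$.
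\end{proof}

For acyclic graphs a much smaller sample suffices. Algorithm~2 keeps the spanning tree idea of \cite{xu}, but builds the graph in rounds and estimates the influences from residuals. Residuals serve a similar purpose in binary iterative hard thresholding \cite{mm}. With $\gamma$ and $Q$ as in \eqref{eq:gamma} and \eqref{eq:pred}, and a sufficiently large absolute constant $C_2$, put
\begin{align*}
\rho:=1-\tanh\mu,\qquad L_\tau:=\log\frac{d\tau}{\epsilon\gamma},\qquad m_\tau:=\Big\lceil\frac{C_2QL_\tau}{\rho^2\tau}\Big\rceil.
\end{align*}

\begin{center}
\begin{tabular}{p{0.9\linewidth}}
\hline\hline
\textbf{Algorithm 2}\\
\hline
\textbf{Input:} samples and $(k,\lambda,\mu,\epsilon)$. Start from $F=\emptyset$.\\
For $\tau=1,\frac12,\frac14,\ldots$, as long as $\tau\ge\gamma$, perform Steps 1--3. Then return $(V,F)$.\\
1\quad On $m_\tau$ new samples, minimize the average of $(1-\y\,\theta\cdot\z_F)_+$ over $\theta\in\mathbb R^F$. If the minimum exceeds $2C_1Q\tau$, stop and return $(V,F)$. Otherwise let $\hat\theta$ be a minimizer and put $\hat\y:=\sgn(\hat\theta\cdot\z_F)$.\\
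2\quad Take $m_\tau$ further samples. For each pair $e$ that joins two components of $(V,F)$, let $\hat w_e$ be the absolute value of the average of $(\y-\hat\y)\z_e$.\\
3\quad Scan these pairs in decreasing order of $\hat w_e$. Add $e$ to $F$ if $\hat w_e\ge\tau/4$ and no cycle is created.\\
\hline\hline
\end{tabular}
\end{center}

Step~1 is a linear program, so the running time is polynomial in $d$ and the number of samples. If no bound on the number of edges is known, one may take $k=d-1$.

\begin{thm}[Acyclic graphs]\label{thm:tree}
Let $1\le k\le d-1$, $\beta\in\cM(k,1)$, and $0<\epsilon<1$. Algorithm~2 returns $G$ with probability at least $1-\epsilon$, and the number of samples it uses is at most
\begin{align}
\frac{C\,(1+\bar\lambda\sqrt k)(1+\bar\mu\sqrt k)}{[\sigma(\lambda+3\mu)-\sigma(-\lambda+3\mu)]^2}\log\frac d\epsilon.\label{eq:ntree}
\end{align}
\end{thm}

\begin{proof}
We use the following form of the Vapnik--Chervonenkis bound \cite[Appendix A3]{behw}. Let $a,\eta\in(0,1/2)$, and suppose that $ma\ge C[k\log(1/a)+\log(1/\eta)]$. Then, with probability at least $1-\eta$ over $m$ i.i.d. samples, every halfspace classifier in dimension at most $k$ with empirical error at most $a$ has true error at most $2a$.

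We show that the following property holds at the start of each round:
\begin{align}
F\subseteq I\quad\text{and}\quad w_e\le\tau\ \text{ for all }e\in I\setminus F.\label{eq:inv}
\end{align}
It is trivial for $\tau=1$. Condition on the earlier rounds and assume \eqref{eq:inv}. Write $m=m_\tau$ and $a=C_1Q\tau$. Since $Q^2\ge k$ and $1/\rho=(\ee^{2\mu}+1)/2\ge1+\mu$, we have $ma\ge C_2k(1+\mu)L_\tau$.

\emph{Step 1.} If $F\ne I$, the loss of the vector in Proposition~\ref{prop:pred} lies in $[0,1+\mu k]$ and has mean at most $a$. By Chernoff's bound, the algorithm then stops with probability at most $\exp(-ma/(3+3\mu k))\le\ee^{-C_2L_\tau/3}$. If $F=I$, stopping is correct.

If the algorithm continues, $\hat\y$ has empirical error at most $2a$, since each mistake has loss at least one. Also $a\ge\gamma/\alpha\ge c_1/(1+\sqrt k)$, so $\log(1/a)\le CL_\tau$. The bound quoted above shows that $\Pr(\y\ne\hat\y)\le4a$, except on an event of probability at most $\ee^{-cC_2L_\tau}$. (This is trivial if $4a\ge1$.)

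\emph{Step 2.} Condition on such a $\hat\theta$, and let $e$ join two components of $(V,F)$. Negating the covariates in one of these components fixes $\z_F$ and negates $\z_e$, so $\Ex[\hat\y\z_e]=0$. Thus $(\y-\hat\y)\z_e$ has mean $\Ex[\y\z_e]$, magnitude at most $2$, and second moment at most $16a$. As $\rho\tau\le a$, Bernstein's inequality gives
\begin{align}
|\hat w_e-w_e|\le\rho\tau/20\quad\text{for all such }e,\label{eq:acc}
\end{align}
except with probability at most $d^2\exp(-cm\rho^2\tau^2/a)\le d^2\ee^{-cC_2L_\tau/C_1}$. Since $L_\tau\ge\log d$, the three failure probabilities add up to at most $\ee^{-L_\tau}\le\epsilon\gamma/(2\tau)$ when $C_2$ is large.

\emph{Step 3.} Assume \eqref{eq:acc}, and suppose that $e'$ is the first pair outside $I$ to be added. Then $w_{e'}\ge\tau/5$, so by Proposition~\ref{prop:inf} its ends are joined in $G$ by a path with at least two edges. Because $e'$ creates no cycle, some edge $e$ of that path is not yet in $F$. Proposition~\ref{prop:inf} gives $w_e-w_{e'}\ge\rho w_e\ge\rho\tau/5$, and hence $\hat w_e>\hat w_{e'}$. So $e$ was scanned earlier, at a time when $F\subseteq I$, and would have been added. This is a contradiction. Therefore $F$ stays inside $I$. Moreover, every remaining edge of $I$ with $w_e>\tau/2$ has $\hat w_e>\tau/4$ and is added. This proves \eqref{eq:inv} for $\tau/2$.

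After the last round, any missing edge would have $w_e<\gamma$, which Proposition~\ref{prop:inf} excludes. The total failure probability is at most $\sum_\tau\epsilon\gamma/(2\tau)\le\epsilon$.

Counting the rounds backward from the last one, the number of samples is at most
\begin{align*}
2\sum_\tau m_\tau\le\frac{CQ}{\rho^2\gamma}\sum_{j\ge0}2^{-j}\Big(\log\frac d\epsilon+j+1\Big)\le\frac{C(1+\alpha\sqrt k)(1+\bar\mu\sqrt k)}{(\rho\alpha)^2}\log\frac d\epsilon.
\end{align*}
This implies \eqref{eq:ntree}, because $\alpha\le\bar\lambda$, $\rho\ge\ee^{-2\mu}$, and
\begin{equation*}
\sigma(\lambda+3\mu)-\sigma(-\lambda+3\mu)=\frac{\sinh\lambda}{\cosh3\mu+\cosh\lambda}\le2\bar\lambda\ee^{\lambda-3\mu}\le2\rho\alpha.\qedhere
\end{equation*}
\end{proof}

\section{Extension to Models with Individual Effects}\label{sec:Ext}
Suppose now that the logit is $\sum_{i\in V}\beta_ix_i+f(x_V)$, where each nonzero $\beta_i$ also has magnitude in $[\lambda,\mu]$. Following \cite{xu}, let $\tilde G$ be obtained from $G$ by adding a vertex $0$ and joining it to every $i$ with $\beta_i\ne0$.

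For each sample, draw an independent uniform sign $\tilde\x_0$ and set $\tilde\x_i:=\tilde\x_0\x_i$ for $i\in V$. These $d+1$ signs are independent and uniform, and
\begin{align*}
\tilde\x_0\tilde\x_i=\x_i,\qquad\tilde\x_i\tilde\x_j=\x_i\x_j.
\end{align*}
The new covariates and $\y$ therefore follow \eqref{eq:model} exactly, with graph $\tilde G$. If $G$ is $\kappa$-degenerate, then $\tilde G$ is $(\kappa+1)$-degenerate. Hence Theorem~\ref{thm:gen} holds for every pattern of individual effects, with $(d+1,\kappa+1)$ in place of $(d,\kappa)$ and with $k$ bounding the total number of nonzero coefficients. Theorem~\ref{thm:tree} applies in the same way when $\tilde G$ is acyclic, which is the case treated in \cite{xu}.

\section{Converse Results}\label{sec:Low}
Let $n^*(k,\kappa)$ be the least $n$ for which some detector, efficient or not, returns $G$ with probability at least $1/2$ for every $\beta\in\cM(k,\kappa)$. Suppose that $N\ge16$ members of this class have distinct graphs, and that their one-sample laws all have Kullback--Leibler divergence at most $D$ from a common reference law. Fano's inequality \cite{ct} gives
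\begin{align}
n^*(k,\kappa)\,D\ge\tfrac12\log N-\log2\ge\tfrac14\log N.\label{eq:fano}
\end{align}
Our reference laws have uniform covariates and are specified by their logits. By Taylor's formula and $\sigma'(u)\le\ee^{-|u|}$,
\begin{align}
D_{\mathrm{KL}}\big(\mathrm{Ber}(\sigma(u+b))\,\big\|\,\mathrm{Ber}(\sigma(u))\big)\le\tfrac12b^2\ee^{|b|-|u|}.\label{eq:kl}
\end{align}

\begin{thm}[Graphs with cycles]\label{thm:lowgen}
If $d\ge32$, $2\le\kappa\le d/2$, and $k\ge\kappa^2$, then
\begin{align*}
n^*(k,\kappa)\ge\frac{\ee^{\mu(\sqrt\kappa-3)}}{2\lambda^2}\log d.
\end{align*}
\end{thm}
\begin{proof}
Take the clique of \eqref{eq:clique} with $r=\lfloor\sqrt{\kappa+2}\rfloor-1$, so that $m\le\kappa+1$ and $r\ge\sqrt\kappa-2$. Add one edge with coefficient $\lambda$ between two vertices outside the clique. This gives $N=\binom{d-m}2\ge d$ members of $\cM(k,\kappa)$. With reference logit $f_0$, \eqref{eq:clique} and \eqref{eq:kl} allow $D=\frac12\lambda^2\ee^{\mu-\mu r}$. Now apply \eqref{eq:fano}.
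\end{proof}

\begin{thm}[Graphs without cycles]\label{thm:lowtree}
If $d\ge32$ and $1\le k\le d-1$, then
\begin{align*}
n^*(k,1)\ge\frac{c\,(1+\lambda\sqrt k)(1+\mu\sqrt k)}{(1+\mu)\lambda^2}\log d.
\end{align*}
\end{thm}
\begin{proof}
Fix a set $V_1$ of $\lceil d/2\rceil$ vertices, and inside it a path of $k_1=\lfloor k/4\rfloor$ edges with coefficient $\mu$. Fix $k_2=\lceil k/4\rceil$ vertices outside $V_1$, and attach each of them to an arbitrary vertex of $V_1$ with coefficient $\lambda$. This gives $N=|V_1|^{k_2}\ge16$ members of $\cM(k,1)$, and $\log N\ge ck\log d$.

In each model $f=\su+\sr$, where $\su$ is the contribution of the common path. The sum $\sr$ is independent of $\su$ and has standard deviation $v:=\lambda\sqrt{k_2}$. For $t\ge1$, split the line into intervals of length $2(t+\mu)$ and apply Lemma~\ref{lem:lin} of Appendix~\ref{pf:inf}. Since $1+\sqrt{k_1}\ge\sqrt k/2$, we get
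\begin{align}
\Ex\,\ee^{-|\su|/(2t)}\le\frac{C(t+\mu)}{t+\mu+\mu\sqrt{k_1}}\le Ctp,\qquad p:=\frac{1+\mu}{1+\mu\sqrt k}.\label{eq:band}
\end{align}

If $v\le1$, use the reference logit $\su$. We have $\Ex[\sr^2\ee^{|\sr|}]\le\|\sr\|_4^2\,\|\ee^{|\sr|}\|_2\le Cv^2$. By \eqref{eq:kl} and \eqref{eq:band}, the divergence is at most $Cv^2p$.

If $v>1$, use the reference logit $\su/v$. Since $\sigma(b)\le\ee^{b/v}$ for all real $b$,
\begin{align*}
\Pr(\y\su<0\,|\,\su)\le\Ex[\sigma(\sr-|\su|)\,|\,\su]\le\ee^{1/2-|\su|/v}.
\end{align*}
The divergence is at most the conditional cross entropy, which is
\begin{align*}
\Ex\log(1+\ee^{-\y\su/v})\le\Ex\,\ee^{-|\su|/v}+\Ex\Big[\frac{|\su|}v\one(\y\su<0)\Big]\le C\,\Ex\,\ee^{-|\su|/(2v)}\le Cvp.
\end{align*}

In both cases the divergence is at most $Cpv^2/(1+v)\le Cp\lambda^2k/(1+\lambda\sqrt k)$, and \eqref{eq:fano} finishes the proof.
\end{proof}

\begin{cor}
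For fixed $0<\lambda\le\mu$ and $d\to\infty$:
\begin{enumerate}
\item the class of all graphs on $V$ has sample complexity $\ee^{\Theta(\sqrt d)}$;
\item the class of all $\kappa$-degenerate graphs on $V$ has sample complexity polynomial in $d$ if and only if $\kappa=O(\log^2d)$.
\end{enumerate}
Furthermore, for $d\ge32$, $1\le k\le d-1$, and $0<\lambda\le\mu\le\mu_0$,
\begin{align*}
n^*(k,1)=\Theta\Big(\frac{(1+\lambda\sqrt k)(1+\mu\sqrt k)}{\lambda^2}\log d\Big),
\end{align*}
with constants depending only on $\mu_0$.
\end{cor}
\begin{proof}
For 1) and 2), take $k=\binom d2$ in Theorems~\ref{thm:gen} and \ref{thm:lowgen}, using degeneracy $\min\{\kappa,\lfloor d/2\rfloor\}$ in the latter. Part 1) is the case $\kappa=d-1$. The last claim follows from Theorems~\ref{thm:tree} and \ref{thm:lowtree}, since the denominator of \eqref{eq:ntree} is of order $\lambda^2$ when $\mu\le\mu_0$.
\end{proof}

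\section{Concluding Remarks}\label{sec:Con}
We considered exact detection of the interaction graph of a logistic regression model with uniform binary covariates. It was shown that $L_1$-regularized logistic regression succeeds on every graph, and that the worst-case cost of cycles is exponential in $\mu\sqrt\kappa$, up to polynomial factors and the constant in the exponent. For acyclic graphs with bounded coefficients, the optimal sample size was found up to a constant factor and attained by an efficient algorithm.

Two quantitative questions remain. The power of $k$ in Theorem~\ref{thm:gen} is not matched by our lower bounds, and we do not know whether $O(k\log d)$ samples suffice for bounded-degree graphs with fixed $\lambda$ and $\mu$. For acyclic graphs with large $\mu$, Theorems~\ref{thm:tree} and \ref{thm:lowtree} still differ by a factor $\ee^{O(\mu)}$.

\appendices
\section{Proofs of the Propositions}
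For a function $g$ of independent uniform signs, let $D_ig:=\frac12(g|_{x_i=+1}-g|_{x_i=-1})$. If $h$ does not depend on $x_i$, then
\begin{align}
\Ex[\x_ihg]=\Ex[hD_ig].\label{eq:parts}
\end{align}
We use three standard facts.
\begin{itemize}
\item \emph{Moment bounds} \cite{od}. A polynomial $g$ of degree at most $j$ satisfies $\|g\|_p\le(p-1)^{j/2}\|g\|_2$ for $p\ge2$. A randomly signed sum $Y$ of fixed Euclidean vectors satisfies $\Ex|Y|_2^4\le3(\Ex|Y|_2^2)^2$, as one sees by expanding.
\item \emph{The Paley--Zygmund inequality}. If $X\ge0$ and $0<a<1$, then $\Pr(X\ge a\Ex X)\ge(1-a)^2(\Ex X)^2/\Ex X^2$.
\item \emph{Kleitman's theorem} \cite{kl}. A randomly signed sum of $m$ Euclidean vectors, each of length at least $r>0$, lies in a given open ball of radius $r$ with probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}\le m^{-1/2}$.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:small}}\label{pf:small}
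The following lemma, proved in Appendix~\ref{pf:quad}, treats polynomials in which no variable has much quadratic weight.

\begin{lemma}\label{lem:quad}
There is an absolute constant $\delta\in(0,1/100)$ with the following property. Let
\begin{align*}
q=b_0+\sum_{i\in W}h_i\x_i+\sum_{\{i,j\}\subseteq W}b_{ij}\x_i\x_j
\end{align*}
have standard deviation $s$, where $b_{ij}=b_{ji}$ and $b_{ii}=0$. Let $M>0$ and $S\subseteq W$ with $|S|\le2$, and suppose that
\begin{enumerate}
\item[(a)] $\sum_jb_{ij}^2\le\delta^2M^2$ for all $i\in W$;
\item[(b)] $|b_0|\le\delta(s+M)$;
\item[(c)] $\sum_ih_i^2\,\one(|h_i|>M/2)\le\delta^2s^2$;
\item[(d)] $|h_i|\le M/2$ for all $i\in S$.
\end{enumerate}
Then, with probability at least $c(1+s/M)^{-6/5}$, we have $|q|\le16M$ at every sign vector that agrees with $\x_W$ outside $S$.
\end{lemma}

We reduce to this lemma by conditioning on the heavy vertices, in the spirit of regularity lemmas for threshold functions \cite{dstw}. Put $\eta:=1/2000$ and $M_0:=\mu\sqrt\kappa$. We shall choose large absolute integers $T$, $K$, and $B$, in this order, and set $M:=BM_0$. Let
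\begin{align*}
H:=\Big\{a\in V:\sum_{j\ne a}\beta_{\{a,j\}}^2>KM_0^2\Big\},\qquad W:=V\setminus H,
\end{align*}
and let $u_a:=(\beta_{\{a,i\}})_{i\in W}$ for $a\in H$. Given $\x_H$, the logit has the form of $q$, with
\begin{align*}
b_0=\sum_{e\subseteq H}\beta_e\z_e,\qquad h=\sum_{a\in H}\x_au_a,\qquad b_{ij}=\beta_{\{i,j\}}.
\end{align*}
Here $b_0$, $h$, and $s$ depend on $\x_H$, and $s\ge|h|_2$. Condition (a) holds once $B^2\ge K/\delta^2$.

List $H$ in nonincreasing order of $|u_a|_2$. Let $J$ consist of the first $T$ vertices, or of all of them if $|H|<T$, and put $t^2:=\sum_{a\in H\setminus J}|u_a|_2^2$. We now discard five sets of values of $\x_H$, each of probability at most $\eta$.

\emph{1) The conditional variance is not too small.} We claim that, for large $T$,
\begin{align}
s^2\ge t^2/(2T)\label{eq:var}
\end{align}
with probability at least $1-\eta$. We may assume that $t>0$. Divide $H$ into $T$ groups according to position in the list modulo $T$, and write $h=Y_1+\cdots+Y_T$ accordingly. The $j$th vector of any group is at least as long as each vector in positions $jT+1,\ldots,(j+1)T$. Hence $\Ex|Y_l|_2^2\ge t^2/T$ for every $l$.

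Call $Y_l$ long if $|Y_l|_2^2\ge t^2/(2T)$. By the Paley--Zygmund inequality this has probability at least $1/12$. The $Y_l$ are independent, so by Chebyshev's inequality at least $T/24$ of them are long, except with probability at most $144/T$. They are also symmetric, so multiplying them by new independent signs does not change the law of $h$. Condition on the $Y_l$ and on the signs of those that are not long. Kleitman's theorem then shows that \eqref{eq:var} fails with total probability at most $144/T+\sqrt{24/T}$. Fix $T$ so that this is at most $\eta$.

\emph{2) The constant term is small.} Let $v^2:=\Ex b_0^2=\sum_{e\subseteq H}\beta_e^2$. By degeneracy, $H$ spans at most $\kappa|H|$ edges, so $v^2\le M_0^2|H|$. By the definition of $H$, we also have $KM_0^2|H\setminus J|\le t^2+2v^2$. Thus $v^2\le TM_0^2+(t^2+2v^2)/K$, and for $K\ge4$,
\begin{align*}
v^2\le2TM_0^2+2t^2/K.
\end{align*}
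With probability at least $1-\eta$ we have $b_0^2\le v^2/\eta$. Together with \eqref{eq:var}, this gives
\begin{align*}
b_0^2\le\frac{2T}{\eta B^2}M^2+\frac{4T}{\eta K}s^2.
\end{align*}
Fix $K\ge4T/(\eta\delta^2)$. Then (b) holds when $B$ is large.

\emph{3) Large linear coefficients carry little variance.} Let $h':=\sum_{a\in H\setminus J}\x_au_a$. For $B\ge4T$ we have $|h_i-h_i'|\le T\mu\le M/4$. So $|h_i|>M/2$ implies both $|h_i'|>M/4$ and $|h_i|\le2|h_i'|$. Since $\Ex(h_i')^2\le KM_0^2$ and $\sum_i\Ex(h_i')^2=t^2$,
\begin{align*}
\Ex\sum_ih_i^2\,\one(|h_i|>M/2)\le\frac{64}{M^2}\sum_i\Ex(h_i')^4\le\frac{192K}{B^2}t^2.
\end{align*}
By Markov's inequality, the sum is at most $192Kt^2/(\eta B^2)$ with probability at least $1-\eta$. Together with \eqref{eq:var}, this gives (c) when $B$ is large.

\emph{4) The linear coefficients on $S$ are small.} Since $\Ex h_i^2\le KM_0^2$, condition (d) fails with probability at most $8K/B^2$. This is at most $\eta$ when $B$ is large.

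\emph{5) The conditional variance is not too large.} Since $\Ex s^2\le k\mu^2\le kM^2$, we have $s/M\le\sqrt{k/\eta}$ with probability at least $1-\eta$.

Fix $B$ to meet all of these requirements. With probability at least $1-5\eta=399/400$, Lemma~\ref{lem:quad} applies and gives \eqref{eq:small} with $C_0=16B$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:fisher}}\label{pf:fisher}
Let $U$ be the set of non-isolated vertices, so $|U|\le2k$. Expand $g$ in multilinear monomials of the variables outside $U$. Since $f$ depends only on $\x_U$, both sides of \eqref{eq:fisher} split into sums over the coefficients of this expansion. We may therefore assume that $g$ depends only on $\x_U$.

Take $H$ from Proposition~\ref{prop:small} and write
\begin{align*}
g=\sum_{S\subseteq U\setminus H,\ |S|\le2}g_S(\x_H)\prod_{i\in S}\x_i,
\end{align*}
where each $g_S$ has degree at most two. Fix $S$, and let $D_S$ be the composition of the $D_i$, $i\in S$. Then $D_Sg=g_S+R_S$, where $\Ex[R_S^2|\x_H]=\sum_{S'\supsetneq S}g_{S'}^2$.

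The event $A_S$ does not depend on $\x_S$, and $(D_Sg)^2$ is at most the average of $g^2$ over $\x_S$. As $\sigma'(u)\ge\ee^{-|u|}/4$, it follows that
\begin{align*}
\Ex[\one_{A_S}(D_Sg)^2|\x_H]\le\Ex[\one_{A_S}g^2|\x_H]\le4\ee^{C_0\mu\sqrt\kappa}\,\Ex[\sigma'(f)g^2|\x_H].
\end{align*}
With $p:=\Pr(A_S|\x_H)$, H\"older's inequality and the sixth-moment bound give
\begin{align*}
\Ex[\one_{A_S}R_S^2|\x_H]\le25p^{2/3}\,\Ex[R_S^2|\x_H].
\end{align*}
Now average the inequality $g_S^2\le2(D_Sg)^2+2R_S^2$ over $A_S$. For every $\x_H$ that satisfies \eqref{eq:small}, we obtain
\begin{align*}
g_S^2\le Ck^{3/5}\ee^{C_0\mu\sqrt\kappa}\,\Ex[\sigma'(f)g^2|\x_H]+Ck^{1/5}\sum_{S'\supsetneq S}g_{S'}^2.
\end{align*}
The other values of $\x_H$ contribute at most $\|g_S\|_4^2/\sqrt{400}\le\frac9{20}\Ex g_S^2$ to $\Ex g_S^2$. Writing $\mathcal I:=\ee^{C_0\mu\sqrt\kappa}\Ex[\sigma'(f)g^2]$, we conclude that
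\begin{align*}
\Ex g_S^2\le Ck^{3/5}\mathcal I+Ck^{1/5}\sum_{S'\supsetneq S}\Ex g_{S'}^2.
\end{align*}
Apply this for $|S|=2,1,0$ in turn, recalling that $|U|\le2k$. The resulting bounds on $\Ex g_S^2$ are $Ck^{3/5}\mathcal I$, $Ck^{9/5}\mathcal I$, and $Ck^3\mathcal I$. Summing over $S$ gives $\Ex g^2\le Ck^3\mathcal I$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:inf}}\label{pf:inf}
We need a fact about linear forms. It is essentially known from the study of influences of halfspaces \cite{mors}, and a short proof is included in Appendix~\ref{pf:lin}.

\begin{lemma}\label{lem:lin}
Let $Y=\sum_ia_i\x_i$ with all $|a_i|\le t$, where $t>0$, and let $p:=t/(t+\|Y\|_2)$. Then $\Pr(|Y|\le t)\ge cp$, and $\Pr(|Y-u|\le t)\le Cp$ for every real $u$.
\end{lemma}

For 1), negate all covariates in the component of $i$. This fixes $f$ and negates $\z_{\{i,j\}}$, so $\Ex[\y\z_{\{i,j\}}]=0$.

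For $e\in I$, let $f_e:=f-\beta_e\z_e$ and
\begin{align*}
\zeta(u):=\sigma(u+|\beta_e|)-\sigma(u-|\beta_e|)=\frac{\sinh|\beta_e|}{\cosh u+\cosh\beta_e}.
\end{align*}
Averaging over $\z_e$ gives $w_e=\Ex\zeta(f_e)$. In the setting of 2) we have $\z_{\{i,j\}}=\prod_{e'\in P}\z_{e'}$, and the same averaging gives
\begin{align*}
w_{\{i,j\}}=\Big|\Ex\Big[\zeta(f_e)\prod_{e'\in P\setminus\{e\}}\z_{e'}\Big]\Big|.
\end{align*}
Choose $e'\in P\setminus\{e\}$ and condition on all edge signs except $\z_{e'}$. Since $\log\zeta$ is $1$-Lipschitz, the two possible values $\zeta_+,\zeta_-$ of $\zeta(f_e)$ are within a factor $\ee^{2\mu}$ of each other. Hence $|\zeta_+-\zeta_-|\le\tanh(\mu)(\zeta_++\zeta_-)$, and taking expectations proves 2).

For 3), let $t:=\max\{1,\mu\}$. For $|u|\le t$ we have $\zeta(u)\ge\sinh\lambda/(\cosh t+\cosh\lambda)\ge c\alpha$. Lemma~\ref{lem:lin}, applied to the independent edge signs, yields
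\begin{align}
w_e\ge c\alpha p_e,\qquad p_e:=\frac t{t+\|f_e\|_2}\ge\frac1{1+\bar\mu\sqrt k}.\label{eq:pe}
\end{align}
This proves 3).\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:pred}}\label{pf:pred}
Let $\su:=\sum_{e\in F}\beta_e\z_e$ and $\sr:=f-\su$. Represent the outcome as $\y=\sgn(\su+\sN)$, where $\sN:=\sr+\xi$ and $\xi$ is an independent variable with distribution function $\sigma$. The variable $\sN$ is symmetric, has no atoms, and is independent of $\su$. Consequently
\begin{align}
\Ex[\y\sN\,|\,\su]=2\,\Ex[\sN\,\one(\sN>|\su|)\,|\,\su].\label{eq:yN}
\end{align}

Let $s:=\max\{1,\|\sr\|_2/2\}$. We have $\Pr(\sN>s)\ge1/25$. Indeed, if $s=1$ the probability is at least $\Pr(\sr\ge0)\Pr(\xi>1)\ge\sigma(-1)/2$. Otherwise it is at least $\Pr(\sr\ge s)\Pr(\xi>0)\ge3/64$, by the Paley--Zygmund inequality.

Take $\theta:=\beta_F/s$, whose loss is $(1-\y\su/s)_+$. If $|\su|<s$, the loss is at most $2$, while \eqref{eq:yN} is at least $2s/25$. If $|\su|\ge s$, the conditional expected loss is at most $(2|\su|/s)\Pr(\sN>|\su|\,|\,\su)$, which is at most $1/s$ times \eqref{eq:yN}. Therefore
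\begin{align}
\Ex(1-\y\su/s)_+\le\frac{25}s\big(\Ex[\y\sr]+\Ex[\y\xi]\big).\label{eq:hinge}
\end{align}
The first term satisfies $\Ex[\y\sr]\le\sum_{e\in I\setminus F}|\beta_e|w_e\le\sqrt k\,\|\sr\|_2\tau\le2s\sqrt k\,\tau$. For the second, choose any $e\in I\setminus F$. Lemma~\ref{lem:lin}, applied to $f_e$ with $t=\max\{1,\mu\}$, gives $\Pr(|f|<v)\le C(1+v)p_e$ for $v>0$. By the symmetry of $\xi$ and \eqref{eq:pe},
\begin{align*}
\Ex[\y\xi]=\Ex\big[|\xi|\,\one(|f|<|\xi|)\big]\le Cp_e\le C\tau/\alpha.
\end{align*}
Substituting both bounds into \eqref{eq:hinge} proves \eqref{eq:pred}.\hfill$\square$

\section{Proofs of the Lemmas}
In both proofs, $\omega(u):=\max\{-1,\min\{u,1\}\}$, so that $u\,\omega(u)=\min\{u^2,|u|\}$.

\subsection{Proof of Lemma~\ref{lem:quad}}\label{pf:quad}
Rescale so that $M=1$. The constants in this proof do not depend on $\delta$. Put
\begin{align*}
\ell_i:=\sum_jb_{ij}\x_j,\qquad v_i:=\Ex\ell_i^2\le\delta^2,\qquad\Gamma:=\sum_i(D_iq)^2.
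\end{align*}
Then $D_iq=h_i+\ell_i$ and $\sum_iv_i\le\Ex\Gamma\le2s^2$. Let $A$ be the event that $|q|\le5$ and $|\ell_i|\le2$ for all $i\in S$. On $A$, flipping one coordinate of $S$ changes $q$ by at most $5$, and then flipping the other changes it by at most $5+4\delta$. So it suffices to bound $\Pr(A)$ from below. If $s\le1$, then $\Ex q^2\le2$, and Chebyshev's inequality gives $\Pr(A)\ge1/2$. Assume from now on that $s>1$.

The idea is to show that $q$ often crosses the interval $[-1,1]$ by a \emph{short} step. Let $\psi$ be the odd function with $\psi(u)=\min\{u,(2-u)_+\}$ for $u\ge0$. Define
\begin{align*}
Z_0:=\sum_i\x_iD_iq,\qquad Z:=\sum_i\x_i\psi(D_iq),\qquad\chi:=\prod_{i\in S}\min\{1,(2-|\ell_i|)_+\}.
\end{align*}
We shall estimate $\Ex[\chi\,\omega(q)Z]$ from both sides.

\emph{Step 1: $Z$ is close to $Z_0$.} Let $r_i:=D_iq-\psi(D_iq)$, which does not depend on $\x_i$. Two applications of \eqref{eq:parts} give $\Ex[\x_i\x_jr_ir_j]=\Ex[D_jr_i\,D_ir_j]$ for $i\ne j$, an identity familiar from discrete Malliavin calculus \cite{npr}. Hence
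\begin{align}
\Ex(Z_0-Z)^2\le\sum_i\Big(\Ex r_i^2+\sum_j\Ex(D_jr_i)^2\Big).\label{eq:div}
\end{align}
The map $u\mapsto u-\psi(u)$ is $2$-Lipschitz, vanishes on $[-1,1]$, and has magnitude at most $|u|$. In particular, $|D_jr_i|\le2|b_{ij}|$.

If $|h_i|>1/2$, the $i$th term of \eqref{eq:div} is at most $h_i^2+5v_i\le2h_i^2$.

If $|h_i|\le1/2$, then $r_i\ne0$ forces $|\ell_i|>1/2$, and in that case $|r_i|\le2|\ell_i|\le4\ell_i^2$. Thus $\Ex r_i^2\le48v_i^2\le48\delta^2v_i$. Also $\Pr(D_jr_i\ne0)\le2\Pr(|\ell_i|>1/2)\le8\delta^2$, so $\sum_j\Ex(D_jr_i)^2\le32\delta^2v_i$.

Summing over $i$ and using (c), we get $\Ex(Z_0-Z)^2\le162\,\delta^2s^2$.

\emph{Step 2: the lower bound.} Let $q_1$ and $q_2$ be the linear and quadratic parts of $q$. Then
\begin{align*}
Z_0=q_1+2q_2=q+(b_0+q_2)-2b_0.
\end{align*}
Since $\omega$ is odd and nondecreasing, $a[\omega(a+b)+\omega(a-b)]\ge0$ for all real $a,b$. Pairing $x_W$ with $-x_W$ therefore shows that $\Ex[(b_0+q_2)\omega(q)]\ge0$.

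By the fourth-moment bound and the Paley--Zygmund inequality, $q^2\ge s^2/2$ with probability at least $1/324$. On that event $q\,\omega(q)\ge s/2$. With (b), we obtain $\Ex[\omega(q)Z_0]\ge s/648-4\delta s$.

Finally, $\|Z_0\|_2\le2s$ and $\Ex(1-\chi)^2\le\sum_{i\in S}\Pr(|\ell_i|>1)\le2\delta^2$. Step~1 and the Cauchy--Schwarz inequality give
\begin{align}
\Ex[\chi\,\omega(q)Z]\ge s/648-C\delta s.\label{eq:lower}
\end{align}

\emph{Step 3: the upper bound.} Pointwise, $|D_i(\chi\,\omega(q))|\le\chi|D_i\omega(q)|+|D_i\chi|$. So \eqref{eq:parts} gives
\begin{align*}
\Ex[\chi\,\omega(q)Z]\le\Ex\sum_i|\psi(D_iq)|\,\chi\,|D_i\omega(q)|+\Ex\sum_i|D_iq|\,|D_i\chi|.
\end{align*}
Since $|D_i\chi|\le\sum_{j\in S}|b_{ij}|$, we have $\sum_i(D_i\chi)^2\le4\delta^2$. The second expectation is thus at most $2\delta\,\Ex\sqrt\Gamma\le3\delta s$.

The $i$th term of the first sum is at most $(D_iq)^2$. If it is nonzero, then $\chi>0$, and flipping $\x_i$ changes $\omega(q)$ while moving $q$ by $2|D_iq|<4$. This forces $|q|\le5$, so $A$ occurs. Moreover,
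\begin{align*}
\|\Gamma\|_6\le\sum_i\|D_iq\|_{12}^2\le11\,\Ex\Gamma\le22s^2.
\end{align*}
By H\"older's inequality,
\begin{align}
\Ex[\chi\,\omega(q)Z]\le\Ex[\Gamma\one_A]+3\delta s\le22s^2\Pr(A)^{5/6}+3\delta s.\label{eq:upper}
\end{align}
For a sufficiently small absolute $\delta$, \eqref{eq:lower} and \eqref{eq:upper} imply $\Pr(A)\ge cs^{-6/5}$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:lin}}\label{pf:lin}
Rescale so that $t=1$, and assume that $s:=\|Y\|_2>0$, the other case being trivial. By the Berry--Esseen theorem, the distribution function of $Y/s$ is within $C\sum_i|a_i|^3/s^3\le C/s$ of the standard normal one. Hence $\Pr(|Y-u|\le1)\le\min\{1,C/s\}$, which is the upper bound.

For the lower bound, note that $|D_i\omega(Y)|\le|a_i|$, and that $D_i\omega(Y)=0$ unless $|Y-a_i\x_i|<1+|a_i|$. On the latter event, which does not depend on $\x_i$, at least one value of $\x_i$ makes $|Y|\le1$. By \eqref{eq:parts},
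\begin{align*}
\Ex\min\{Y^2,|Y|\}=\sum_ia_i\,\Ex D_i\omega(Y)\le2s^2\Pr(|Y|\le1).
\end{align*}
The Paley--Zygmund inequality gives $\Pr(|Y|\ge s/2)\ge3/16$, so the left side is at least $c\min\{s^2,s\}$. Thus $\Pr(|Y|\le1)\ge c/(1+s)$.\hfill$\square$

\end{document}
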